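# Matroid-Based Packing of Branchings with Widths, within a Polylogarithmic Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuoka and Szigeti (2017) solved the splittable version of the polymatroid-based packing of branchings and showed that the unsplittable version is strongly NP-complete. We prove that the two versions differ only by a small additive term when the polymatroid is a direct sum of scaled matroids. This class includes spanning branchings with arbitrary root sets and widths.

For a digraph with $m$ arcs and largest width $d_{\max}$, any splittable packing can be turned into an unsplittable one in deterministic polynomial time. The load of every arc changes by $O(d_{\max}\log^{3/2}m)$, whatever the capacities, and a prescribed linear cost does not increase. The bound on the loads can also be achieved online, provided that the total width of each source and a bound $d_{\max}$ are known in advance. We do not know whether the polylogarithmic factor is necessary for these guarantees.

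## 1 Introduction

Throughout, $D=(V,A)$ is a loopless digraph with $m\ge1$ arcs, and $\Delta^-(X)$ is the set of arcs entering $X\subseteq V$. For $y\in\mathbb R^A$ and $F\subseteq A$ we write $y(F)=\sum_{a\in F}y(a)$. For $R\subseteq V$, an *$R$-branching* is an acyclic subgraph containing $R$ in which the vertices of $R$ have in-degree 0 and all others have in-degree 1. It is *spanning* if it contains every vertex.

**Theorem 1** (Edmonds [6]). *There are arc-disjoint spanning $R_i$-branchings $(i=1,\dots,k)$ if and only if $|\Delta^-(X)|\ge|\{i\mid R_i\cap X=\emptyset\}|$ for every nonempty $X\subseteq V$.*

When the branchings carry objects of different sizes, one is led to the following problem.

**Problem 1.** *Given capacities $c\in\mathbb Q^A_{\ge0}$, root sets $R_i$ and rational widths $d_i>0$, find spanning $R_i$-branchings $B_i$ with $\sum\{d_i\mid a\in A(B_i)\}\le c(a)$ for all $a\in A$.*

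A necessary condition is $c(\Delta^-(X))\ge\sum\{d_i\mid R_i\cap X=\emptyset\}$ for all nonempty $X$. It is sufficient if each width may be divided among several branchings. Matsuoka and Szigeti [11] extended this fact to polymatroid constraints, building on the matroid-based theorem of Durand de Gevigney, Nguyen and Szigeti [5]. They also proved that Problem 1 is strongly NP-complete, even with one common root. We ask how closely an efficient algorithm can imitate a splittable packing by an unsplittable one.

For paths there is a classical answer.

**Theorem 2** (Dinitz–Garg–Goemans [4]). *Given a flow $y$ that sends demands $d_1,\dots,d_k$ from one vertex to $k$ terminals, one can find in polynomial time one path per demand such that each arc $a$ carries at most $y(a)+\max_i d_i$.*

Problem 1 contains this setting. Reverse the arcs, take the terminals as roots, and join the common vertex to all other vertices by arcs of large capacity.

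Lower bounds and costs are delicate already for paths. Goemans conjectured that Theorem 2 holds without an increase in cost, and this was refuted in 2026 (see [7]). Morell and Skutella [12] asked for a two-sided error bound in acyclic digraphs, which Traub, Vargas Koch and Zenklusen [18] obtained in the planar case. Weighted rounding under a matroid constraint is studied in [3].

For Problem 1, the standard efficient methods give errors that grow with the capacities. Randomized rounding [13] gives $O(\sqrt{c(a)d_{\max}\log m}+d_{\max}\log m)$. Rounding the widths to powers of $1+\varepsilon$, in the manner of [16], and applying Theorem 1 to each class gives $\varepsilon c(a)+O(d_{\max}/\varepsilon)$.

We obtain the error $O(d_{\max}\log^{3/2}m)$ in deterministic polynomial time. The bound is two-sided, preserves cost, and allows matroid constraints. We know of no earlier polynomial time algorithm for Problem 1 with an error of $d_{\max}$ times a polylogarithmic factor. For paths with upper bounds only, Theorem 2 remains stronger.

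The algorithm grows branchings arc by arc, as in [9, 5, 11]. When a constraint has too little slack for a whole width, the algorithm of [11] splits the width. We instead perturb the remaining capacities. Tight constraints stay tight, as in [11], and a determinant estimate turns this fact into a bound on the total perturbation.

Several other ingredients are borrowed. Moving along a shortest direction is the idea of the Gram–Schmidt walk [2], exponential arc weights come from online routing [1], and determinants were brought into discrepancy theory in [10]. Costs are handled by a device of Swamy, Traub, Vargas Koch and Zenklusen [17].

Section 2 states the problem and the results. Section 3 gives the algorithm and its analysis, Section 4 treats costs, and Section 5 lists what remains open.

## 2 Problem setting

**Definition 1.** A *source* consists of a matroid $(S,r)$ and a map $\pi:S\to2^V$. For $X\subseteq V$ let $S_X:=\{s\in S\mid\pi(s)\cap X\ne\emptyset\}$. We require $S_v$ to be independent for every $v\in V$. The *demand function* of the source is $X\mapsto r(S)-r(S_X)$.

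A *packing* for the source is a family of $\pi(s)$-branchings $B^s$ $(s\in S)$ such that $\{s\mid v\in V(B^s)\}$ is a base for every $v\in V$. The branchings may share arcs. The *vector* of the packing is $\chi(a):=|\{s\mid a\in A(B^s)\}|$.

**Problem 2.** *Given $c\in\mathbb Q^A_{\ge0}$ and $k$ sources with rational widths $d_i>0$, find a packing for each source, with vector $\chi_i$, such that the load $\ell:=\sum_i d_i\chi_i$ satisfies $\ell\le c$.*

Problem 1 is the case of free matroids on one element. Problem 2 is the unsplittable version of [11], with root sets allowed, for the polymatroid $\sum_i d_ir_i$ on the disjoint union of the ground sets. Each element of the $i$-th matroid has demand $d_i$.

Some restriction on the polymatroid is unavoidable. Take two elements of demand 2 and rank 2, with joint rank 3, rooted at the two vertices of a directed 2-cycle. The splittable version is solvable with unit capacities. The unsplittable version is never solvable, since no base consists of whole demands. Our class is exactly the one in which every extreme base consists of whole demands.

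**Proposition 1.** *Let $(S,r)$ be a polymatroid and $d:S\to\mathbb Q_{>0}$. Every vertex $x$ of its base polyhedron satisfies $x(s)\in\{0,d(s)\}$ for all $s$ if and only if $r$ is a direct sum $\sum_i d_ir_i$, where each $r_i$ is a matroid rank function on a set on which $d$ equals $d_i$.*

*Proof.* The vertices are the greedy vectors [15]. So the first property says that every marginal value $r(s\mid X):=r(X+s)-r(X)$ lies in $\{0,d(s)\}$. Direct sums of the stated kind have this property.

Conversely, for distinct $s,t\notin X$,
$$r(s\mid X)-r(s\mid X+t)=r(t\mid X)-r(t\mid X+s).$$
The left side lies in $\{0,d(s)\}$ and the right side in $\{0,d(t)\}$, so both vanish when $d(s)\ne d(t)$. Thus $r$ is the direct sum of its restrictions to the level sets of $d$. Each restriction, divided by the value of $d$, has marginal values 0 and 1. □

Let $p_i$ be the demand function of the $i$-th source and let $p:=\sum_i d_ip_i$. Consider the system
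$$y(a)\ge0\quad(a\in A),\qquad y(\Delta^-(X))\ge p(X)\quad(\emptyset\ne X\subseteq V).\tag{1}$$
By [11, Theorem 10], the splittable version is solvable if and only if $c$ satisfies (1). We call a solution of (1) *exact* if equality holds for every singleton $X$. The load of any splittable packing is exact.

Put
$$H:=\sum_{j=1}^m\frac1j,\qquad b:=\lceil7\sqrt H\,\rceil,\qquad K:=2b\,\lceil\log_2(14m)\rceil=O(\log^{3/2}m).$$
Matroids are given by rank oracles, and all numerical data are rational.

**Theorem 3.** *Consider an instance of Problem 2 and let $d_{\max}=\max_i d_i$. The following can be done in deterministic polynomial time.*

*(a) If $c$ satisfies (1), find one packing per source such that $\ell(a)\le c(a)+Kd_{\max}$ for all $a\in A$.*

*(b) Given an exact solution $y$ of (1) and a cost vector $\kappa\in\mathbb Q^A$, find one packing per source such that $\kappa\cdot\ell\le\kappa\cdot y$ and $|\ell(a)-y(a)|\le2Kd_{\max}$ for all $a\in A$.*

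We derive this from an online result.

**Problem 3** (Online version). *We are given sources with total widths $t_j>0$, a number $d_{\max}>0$, and a vector $y_0$ satisfying (1) for $p=\sum_j t_jp_j$. Requests $(j,d)$ with $0<d\le d_{\max}$ arrive one at a time, and the widths requested for source $j$ sum to at most $t_j$. Answer each request, immediately and irrevocably, by one packing for source $j$. The load $\ell$ grows by $d$ times the vector of this packing.*

**Theorem 4.** *Problem 3 has a deterministic polynomial time algorithm that keeps $\ell(a)\le y_0(a)+Kd_{\max}$ for all $a\in A$. If $y_0$ is exact and the requests exhaust all total widths, then the final load satisfies $\|\ell-y_0\|_\infty\le Kd_{\max}$, and every inequality of (1) that is tight for $y_0$ is tight for $\ell$.*

Theorem 3(a) is the case $y_0=c$ with one request per source.

## 3 Online version

This section proves Theorem 4. We scale the data so that $d_{\max}=1$.

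### 3.1 The algorithm

A *state* is a list of sources with positive widths, together with a vector $y\in\mathbb Q^A$. Its *constraints* are the inequalities (1), and it is *feasible* if they all hold. Each constraint has the form $\varphi\cdot y\ge\beta$ with a *normal* $\varphi\in\{0,1\}^A$. Its *slack* is $\varphi\cdot y-\beta$, and it is *tight* if the slack is zero. A set $X$ is tight if its constraint is. Let
$$L:=\{u\in\mathbb R^A\mid\varphi\cdot u=0\text{ for the normal }\varphi\text{ of every tight constraint}\}.$$

A source is *complete* if every $S_v$ is a base. A *move* for a source of width $d$ is a pair $(a,s)$ with $a=xv\in A$ and $s\in S_x\setminus\mathrm{Span}(S_v)$. To *execute* it is to add $v$ to $\pi(s)$, add $a$ to $B^s$, and decrease $y(a)$ by $d$. The set $S_v$ stays independent. Starting from branchings without arcs, a sequence of moves that makes the source complete builds a packing for it.

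The move *affects* the constraint $y(a)\ge0$ and the constraints of the sets $X$ with $a\in\Delta^-(X)$ and $s\in\mathrm{Span}(S_X)$. It is *open* if every affected constraint has positive slack, and *safe* if every affected constraint has slack at least $d$.

For each arc we maintain four numbers, initially $z(a)=q(a)=0$ and $g^+(a)=g^-(a)=1$. For $w\in\mathbb R^A_{>0}$, write $\langle u,u'\rangle_w=\sum_a w(a)u(a)u'(a)$, with norm $\|\cdot\|_w$.

> **Procedure ADJUST**
>
> *Input:* a constraint with slack $\sigma\in(0,1)$ whose normal $\varphi$ does not vanish on $L$.
>
> Set $M:=0$. Repeat Steps 1–5 until $\varphi$ vanishes on $L$ or $\sigma=2$.
>
> 1. Set $w(a):=2^{\lfloor q(a)/b^2\rfloor}$ for all $a\in A$.
> 2. Let $u$ minimize $\|u\|_w^2$ subject to $u\in L$ and $\varphi\cdot u=1$. Set $E:=\|u\|_w^2$ and $M:=\max\{M,E\}$.
> 3. Set $\gamma:=\frac1b\sum_a\bigl(g^+(a)-g^-(a)\bigr)u(a)+\frac{2M(2-\sigma)}{b^2}+1$.
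> 4. Let $I$ be the interval of all $\alpha\le2-\sigma$ for which $y+\alpha u$ satisfies the constraints. Set $\alpha:=\min I$ if $\gamma\ge0$, and $\alpha:=\max I$ otherwise.
> 5. Add $\alpha u$ to $y$ and to $z$, and add $\alpha$ to $\sigma$. For each $a$, add $(\alpha u(a))^2$ to $q(a)$ and multiply $g^\pm(a)$ by $1\pm\alpha u(a)/b$.

> **Algorithm PACKING WITH WIDTHS**
>
> Start with the given sources, the widths $t_j$ and $y:=y_0$. For a request $(j,d)$ do the following.
>
> 1. Decrease the width of source $j$ by $d$, deleting it if its width becomes zero. Add a copy of it with width $d$.
> 2. While the copy is not complete, find an open move for it. If the move is safe, execute it. Otherwise call ADJUST on an affected constraint with slack less than $d$.
> 3. Output the packing built for the copy, and delete the copy.

A call of ADJUST is *productive* if $\varphi$ vanishes on $L$ at its end, and *idle* otherwise.

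### 3.2 Preliminaries

**Claim 1.** *Executing a move of width $d$ decreases the slack of each affected constraint by $d$ and changes no other slack.*

*Proof.* This is clear for the arc constraints. If $a=xv$ does not enter $X$, then neither $S_X$ nor $y(\Delta^-(X))$ changes. If $a$ enters $X$, then $y(\Delta^-(X))$ drops by $d$. In this case $p(X)$ drops by $d$ when $s\notin\mathrm{Span}(S_X)$ and is unchanged otherwise. □

Demand functions are nonincreasing. They are also supermodular, because $S_{X\cup Y}=S_X\cup S_Y$ and $S_{X\cap Y}\subseteq S_X\cap S_Y$. The next three lemmas concern an arbitrary feasible state. The first two adapt arguments of [9, 5, 11].

**Lemma 1.** *Let $X$ and $Y$ be tight sets with $X\cap Y\ne\emptyset$.*

*(a) The sets $X\cap Y$ and $X\cup Y$ are tight.*

*(b) The normals of $X$ and $Y$ have the same sum as those of $X\cap Y$ and $X\cup Y$, except on arcs with $y(a)=0$.*

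*(c) For every source, $\mathrm{Span}(S_X)\cap\mathrm{Span}(S_Y)\subseteq\mathrm{Span}(S_{X\cap Y})$.*

*Proof.* Let $F$ be the set of arcs between $X\setminus Y$ and $Y\setminus X$. Then
$$\begin{aligned}p(X)+p(Y)&=y(\Delta^-(X\cap Y))+y(\Delta^-(X\cup Y))+y(F)\\&\ge p(X\cap Y)+p(X\cup Y)\ge p(X)+p(Y).\end{aligned}$$
Both inequalities are therefore equalities. This gives (a) and $y(F)=0$, and hence (b).

As all widths are positive, each source satisfies $r(S_X)+r(S_Y)=r(S_{X\cap Y})+r(S_{X\cup Y})$. For $s$ in both spans, submodularity gives
$$r(S_X)+r(S_Y)=r(S_X+s)+r(S_Y+s)\ge r(S_{X\cap Y}+s)+r(S_{X\cup Y}).$$
This proves (c). □

**Lemma 2.** *Every incomplete source has an open move.*

*Proof.* Fix the source. Call a tight set $Z$ *active* if $r(S_v)<r(S_Z)$ for some $v\in Z$. Feasibility gives $p(V)=0$, so $V$ is tight and $r(S_V)=r(S)$. Thus $V$ is active. Let $Z$ be a minimal active set.

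We claim that some move $(xv,s)$ has $x,v\in Z$ and $y(xv)>0$. Suppose not. Choose $v\in Z$ with $r(S_v)<r(S_Z)$, and let $Y$ be the set of vertices that reach $v$ inside $Z$ along arcs with $y>0$. Spans can only grow along these arcs, so $r(S_Y)=r(S_v)<r(S_Z)$. The other demand functions are nonincreasing, so $p(Y)>p(Z)$. Every arc with $y>0$ that enters $Y$ also enters $Z$. Hence $y(\Delta^-(Y))\le p(Z)<p(Y)$, a contradiction.

Such a move is open. Otherwise it affects a tight set $X$, so that $v\in X$, $x\notin X$ and $s\in\mathrm{Span}(S_X)$. By Lemma 1, $X\cap Z$ is tight and $s\in\mathrm{Span}(S_{X\cap Z})$. As $s\notin\mathrm{Span}(S_v)$, the set $X\cap Z$ is active. It misses $x$, contrary to the minimality of $Z$. □

The next lemma shows that a constraint which prevents an open move can always be adjusted.

**Lemma 3.** *If an open move for a source of width $d$ affects a constraint with slack less than $d$, then the normal $\varphi$ of that constraint does not vanish on $L$.*

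*Proof.* We first show that, in any feasible state, every source can be completed by a sequence of moves that affect no currently tight constraint. Moreover, any open move can be taken as the first one.

We use induction on $\sum_v(r(S)-r(S_v))$, the case of a complete source being trivial. Take an open move, which exists by Lemma 2. Split the source into two copies, one of them of such small width that the move is safe for it, and execute the move on that copy. By Claim 1 the new state is feasible and all tight constraints remain tight. Apply the induction hypothesis to the modified copy.

Now choose such a sequence for each source $i$, beginning with the given move for the given source, and let $\chi_i$ be the vector of the resulting packing. Put $y':=\sum_i d_i\chi_i$, where the $d_i$ are the widths in the state. If we start from $y'$ and execute all these moves, every slack ends at zero. By Claim 1, the slack of a constraint at $y'$ is thus the total width of the moves that affect it.

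So the constraints tight at $y$ are tight at $y'$, which means $y'-y\in L$. The given constraint has slack at least $d$ at $y'$, so $\varphi\cdot(y'-y)>0$. □

### 3.3 Correctness of the algorithm

By Lemmas 2 and 3, Step 2 of the algorithm can always be carried out, and ADJUST receives a valid input.

In ADJUST, the interval $I$ is closed and lies in $[-\sigma,2-\sigma]$. It contains 0 in its interior, since $u\in L$. Thus $|\alpha|\le2$, and each iteration either reaches $\sigma=2$ or decreases $\dim L$. In particular, every call terminates.

The state remains feasible throughout, and **a tight constraint stays tight**. Hence $L$ only shrinks. If each executed move is counted in $\ell$ at once, we always have
$$\ell+y=y_0+z.\tag{2}$$
It remains to bound $z$ and the number of calls. Fix any moment outside a call of ADJUST, and consider the run up to that moment.

**Lemma 4.** *Every space $L$ of the run is the kernel of a totally unimodular matrix. Moreover, there is a nonsingular totally unimodular matrix with columns $h_1,\dots,h_m$ such that every space $L$ of the run is one of*
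$$L_i:=\mathrm{span}\{h_{i+1},\dots,h_m\}\qquad(0\le i\le m).$$

*Proof.* Let $\mathcal L$ be a maximal laminar family of tight sets of a state. Let $U$ be the span of their normals and of the unit vectors of the arcs with $y(a)=0$. We show that $U$ contains the normal of every tight set.

Say that two sets *cross* if they intersect and neither contains the other. Suppose that $X$ is a tight set whose normal is not in $U$, chosen to cross as few members of $\mathcal L$ as possible. By the maximality of $\mathcal L$, it crosses some $Y\in\mathcal L$. Every member of $\mathcal L$ that crosses $X\cap Y$ or $X\cup Y$ also crosses $X$, whereas $Y$ crosses neither. These two sets are tight, so their normals lie in $U$. By Lemma 1(b), so does the normal of $X$, a contradiction.

Since tight sets stay tight, we can choose the families $\mathcal L$ so that they increase during the run. The members of the last family that a given arc enters form a directed path in the rooted forest of that family. Their normals are therefore the rows of a network matrix. Together with all unit vectors they form a totally unimodular matrix [14]. This proves the first assertion.

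List the normals of the chosen sets and of the zero arcs in order of appearance, and append all unit vectors. Delete every vector that depends linearly on its predecessors, and call the remaining ones $f_1,\dots,f_m$. Each $L$ is the common kernel of $f_1,\dots,f_i$ for some $i$. The matrix with these $m$ rows is nonsingular and totally unimodular, and hence so is its inverse. Take $h_1,\dots,h_m$ to be the columns of the inverse. □

**Lemma 5.** *Every vector $u$ chosen in ADJUST satisfies $\|u\|_\infty\le1$.*

*Proof.* The space $L$ is the kernel of a totally unimodular matrix, so its vectors of minimal support are multiples of $\{0,\pm1\}$-vectors. Thus $u=\sum_j\lambda_ju_j$, where $\lambda_j>0$ and each $u_j\in L$ is a nonzero $\{0,\pm1\}$-vector that agrees with $u$ in sign on its support.

By minimality, $u$ is $w$-orthogonal to $u_j-(\varphi\cdot u_j)u$. Hence $(\varphi\cdot u_j)E=\langle u,u_j\rangle_w>0$. Since $\varphi\cdot u_j$ is an integer, it is at least 1. Therefore $\|u\|_\infty\le\sum_j\lambda_j\le\varphi\cdot u=1$. □

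Let $P$ be the sum of the final values of $M$ over all productive calls. Let $w$ be given by the formula of Step 1 at the fixed moment. Since $q$ never decreases, $w$ dominates all weights used earlier.

**Lemma 6.** *There are at most $m$ productive calls, and $P\le3H\,w(A)$.*

*Proof.* Let $h_j^*$ be the vector of minimum $w$-norm in $h_j+L_j$, and put $E_j:=\|h_j^*\|_w^2$.

Consider a productive call, and let $j$ be the least index such that $\varphi$ vanishes on $L_j$. If the call starts with $L=L_i$ and ends with $L=L_{i'}$, then $i<j\le i'$. Distinct productive calls therefore have distinct indices $j$.

The number $\varphi\cdot h_j^*=\varphi\cdot h_j$ is a nonzero integer. At the start of each iteration of the call, $\varphi$ does not vanish on $L$, so $L\supseteq L_{j-1}$. Hence $h_j^*/(\varphi\cdot h_j)$ is a candidate in Step 2, and $E\le E_j$. It follows that $P\le\sum_jE_j$.

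Let $J\subseteq\{1,\dots,m\}$ have $n$ elements, and let $N$ be the matrix with columns $h_j$ $(j\in J)$. The Gram determinant of these columns is the product, over $j\in J$, of the squared distance from $h_j$ to $\mathrm{span}\{h_i\mid i\in J,\ i>j\}$. This span lies in $L_j$, so the factor for $j$ is at least $E_j$. By the Cauchy–Binet formula and total unimodularity,
$$\prod_{j\in J}E_j\le\det\bigl(N^{\mathsf T}\mathrm{diag}(w)N\bigr)\le\sum_{F\subseteq A,\ |F|=n}\ \prod_{a\in F}w(a)\le\frac{w(A)^n}{n!}\le\left(\frac{3w(A)}{n}\right)^n.$$
Taking for $J$ the indices of the $n$ largest values, we see that the $n$-th largest $E_j$ is at most $3w(A)/n$. Summing over $n$ completes the proof. □

**Lemma 7.** *There are at most $4m$ idle calls, and $\|z\|_\infty\le K$.*

*Proof.* Let $W$ be the sum of $\alpha^2E$ over all iterations so far. Let $n_{\rm id}$ and $n_{\rm pr}$ count the finished idle and productive calls, and put
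$$G:=\sum_a\bigl(g^+(a)+g^-(a)\bigr),\qquad\Psi:=G+\frac{W-4P}{b^2}+n_{\rm id}-n_{\rm pr}.$$
Initially $\Psi=2m$, and $\Psi$ changes only in calls of ADJUST. We show that no call increases it. During a call, consider $\Psi+\Theta$, where
$$\Theta:=\sigma-1-\frac{M(2-\sigma)^2}{b^2}.$$

- At the start, $\Theta=\sigma-1<0$.
- Raising $M$ in Step 2 does not increase $\Theta$.
- Step 5 changes $\Psi+\Theta$ by exactly $\alpha\gamma+\alpha^2(E-M)/b^2$. This is at most 0, by Steps 2 and 4.
- At the end of an idle call, $\sigma=2$ and $\Theta=1$. Recording the call adds 1 to $\Psi$.
- At the end of a productive call, $\Theta\ge-1-4M/b^2$. Recording the call adds $-1-4M/b^2$ to $\Psi$.

Hence $\Psi\le2m$ at the fixed moment.

Next let $\Phi:=\sum_a2^{q(a)/b^2}$. By Lemma 5, an iteration raises $q(a)/b^2$ by at most $4/b^2<1$. We have $2^x-1\le x$ on $[0,1]$, and $2^{q(a)/b^2}$ is at most twice the weight set in Step 1. So the iteration raises $\Phi$ by at most $2\alpha^2E/b^2$. Consequently
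$$\frac W{b^2}\ge\frac{\Phi-m}2.$$
Lemma 6, together with $w(A)\le\Phi$ and $b^2\ge49H$, gives $4P/b^2\le\Phi/4$ and $n_{\rm pr}\le m$. Substituting into $\Psi\le2m$ yields
$$G+\frac\Phi4+n_{\rm id}\le\frac{7m}2.\tag{3}$$

All $g^\pm(a)$ are positive, since $|\alpha u(a)/b|\le2/7$. Thus (3) bounds $n_{\rm id}$, and it gives $g^\pm(a)\le4m$ and $q(a)/b^2\le\log_2(14m)$. Finally, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, so
$$\ln g^\pm(a)\ge\pm\frac{z(a)}b-\frac{q(a)}{b^2}.$$
Therefore $|z(a)|\le b\bigl(\ln(4m)+\log_2(14m)\bigr)\le K$. □

By Lemmas 6 and 7 there are at most $5m$ calls in the entire run. A request needs at most $|V|\,r(S)$ executed moves, so every request is answered. Since $y\ge0$, equation (2) gives $\ell(a)\le y_0(a)+K$ for all $a$.

Suppose that $y_0$ is exact and that all total widths are exhausted. At the end $p=0$ and all singletons are still tight, so $y=0$ and $\ell=y_0+z$. The vector $z$ lies in the initial space $L$, and $\|z\|_\infty\le K$. This proves Theorem 4 apart from the running time.

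### 3.4 Complexity of the algorithm

**Lemma 8.** *The algorithm can be implemented in polynomial time.*

*Proof.* For $y\ge0$, the slack of $X$ is a submodular function of $X$. By minimizing it over the sets containing each fixed vertex, we can test feasibility or find a violated constraint [8]. In particular, we can test whether a move is safe by executing it tentatively. If it is not safe, this test returns an affected constraint with slack less than $d$.

For $v,x\in V$, let $T(v,x)$ be the smallest tight set containing both vertices. It exists by Lemma 1, since $V$ is tight, and it is found by submodular minimization.

An active set contains vertices $v,x$ with $S_x\not\subseteq\mathrm{Span}(S_v)$, and then $T(v,x)$ is active. So the minimal active sets are among the $T(v,x)$, and the proof of Lemma 2 finds an open move.

A tight set containing $v$ is either some $T(v,x)$ or the union of two smaller tight sets containing $v$. By Lemma 1(b) and induction on its size, $L$ is defined by the zero arcs and the sets $T(v,x)$. Step 2 of ADJUST thus amounts to solving a linear system. Step 4 is a linear program with the separation oracle above, and is solvable in polynomial time [8].

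Every iteration decreases $\dim L$ or ends an idle call, so there are at most $5m$ iterations. By (3), the weights are integers at most $14m$, so each $u$ has encoding length polynomial in $m$. Each $\alpha$ is either $2-\sigma$, or minus a slack divided by $\varphi'\cdot u$ for some normal $\varphi'$. An iteration therefore multiplies a common denominator of $y$ and the widths by an integer of length polynomial in $m$. It changes each coordinate of $y$ by at most 2. The other stored numbers are obtained from these by polynomially many additions and multiplications of factors of polynomial length, so all encoding lengths remain polynomial. □

This completes the proof of Theorem 4.

## 4 Version with costs

The last assertion of Theorem 4 says that the algorithm preserves faces. Swamy, Traub, Vargas Koch and Zenklusen [17] observed that such a rounding can be made to preserve cost if the error is doubled. We include their argument in our setting.

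*Proof of Theorem 3(b).* Let $y^*$ minimize the cost over the polytope $\Pi$ of all exact solutions $y'$ of (1) with $\|y'-y\|_\infty\le Kd_{\max}$. It can be found in polynomial time with the separation oracle of Lemma 8. Apply Theorem 4 with $y_0=y^*$ and one request per source. The resulting load satisfies $\|\ell-y^*\|_\infty\le Kd_{\max}$, and hence $\|\ell-y\|_\infty\le2Kd_{\max}$.

For small $\varepsilon>0$, consider
$$y_\varepsilon:=y^*+\varepsilon(y-\ell)=(1-\varepsilon)y^*+\varepsilon(y+y^*-\ell).$$
The second expression shows that $\|y_\varepsilon-y\|_\infty\le Kd_{\max}$. An inequality of (1) that is tight for $y^*$ is tight for $\ell$ and valid for $y$, so it holds for $y_\varepsilon$. For singletons it holds with equality. The other inequalities hold because $\varepsilon$ is small. Thus $y_\varepsilon\in\Pi$, and the optimality of $y^*$ gives $\kappa\cdot(y-\ell)\ge0$. □

In particular, take for $y$ the load of a cheapest splittable packing under the capacities $c$. We obtain an unsplittable packing of no greater cost that exceeds each capacity by $O(d_{\max}\log^{3/2}m)$.

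## 5 Concluding remarks

For direct sums of scaled matroids, the cut condition of the splittable version suffices for an efficiently computable unsplittable packing, up to an additive error that does not depend on the capacities or on the number of objects.

We have not determined the optimal error. A single object routed over $m$ parallel arcs of capacity $d_{\max}/m$ forces an error of $(1-1/m)d_{\max}$, and we prove no lower bound that grows without limit. Whether a constant can replace $K$ in Theorem 3(b) or in Theorem 4 is left open.

Our packings may also use one arc for several elements of the same source. The method gives no result when this is forbidden, as it is in the capacitated packing of $k$-arborescences.
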